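# Continuous-Time Wiener System Identification Without Invertibility: The Parametric Rate for Piecewise Monotone Characteristics

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We estimate the nonlinear characteristic of a stable continuous-time Wiener system from a record of length $T$. The input is white and Gaussian. Gaussian noise with unknown variance and summable correlations acts in front of the nonlinearity. A linear functional of the input that is correlated with the inner signal is assumed to be available. Our algorithm rearranges the observed outputs along a grid of Gaussian quantiles. Up to the unavoidable scale factor in the argument, it converges in measure, almost surely, to every Borel characteristic that is not almost everywhere constant. If the characteristic is locally bounded and has a finite, unknown number of monotone pieces, the error is of order $T^{-1/2}$ in probability at almost every point. Neither invertibility nor continuity is needed. If the characteristic also has a locally Lipschitz derivative, this rate is uniform on bounded intervals, extrema included. A two-point lower bound shows that the rate cannot be improved in general.**

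*Keywords—* **System identification, Wiener system, noninvertible nonlinearity, minimum distance estimate, parametric rate.**

## I. Introduction

In a Wiener system, the disturbed output of a linear dynamic element passes through a static nonlinearity $m$. Greblicki [1] identified such a system in continuous time under Gaussian excitation. His main theorem assumes that $m$ is invertible and Lipschitz and that the impulse response vanishes at zero. It states that a kernel regression estimate converges in probability to a multiple of $m^{-1}$ at almost every point. Under further smoothness he obtained the rate $T^{-1/3}$.

Invertibility has remained the main obstacle. Inverse regression recovers only the invertible part of a characteristic, see [2], [3]. A monotone characteristic can also be read off the distribution function of the output, [4]. That device readily gives the rate $T^{-1/2}$, and we claim no novelty for it, but it fails without monotonicity. Noninvertible characteristics are estimated at nonparametric rates in [5], [6], where the noise is added after the nonlinearity. When the noise comes first, regression on the input yields only a Gaussian convolution of $m$. This convolution is inverted in [7], with consistency proved for polynomial $m$. Under smoothness of finite order, Gaussian deconvolution has only logarithmic rates, [8]. Likelihood methods, e.g., [9], need a parametric model.

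In this paper we remove invertibility and attain the parametric rate at the same time. A single algorithm converges in measure for all nonconstant Borel characteristics (Theorem 1). For locally bounded, piecewise monotone ones its rate is $T^{-1/2}$ almost everywhere, and locally uniformly under a mild smoothness condition (Theorem 2). This class contains all characteristics of [1], as well as polynomials, rectifiers, dead zones, saturations and finite quantizers. We know of no earlier result giving this rate for a nonparametric class of nonmonotone characteristics with inner noise.

Several ideas are borrowed. Minimum distance estimation is due to Wolfowitz [10], and its combination with an inverse inequality follows work on finite mixtures, [11]. Estimating a Gaussian variance by an extreme feasible value goes back to Lindsay [12]. Testing an indicator against a polynomial with matching signs comes from Markov's moment problem, see [13], [14]. Measure-preserving rearrangements are also used to model nonmonotone dependence, [15].

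## II. Identification Problem

The input $U$ is zero-mean white Gaussian noise with known intensity $\sigma_U^2>0$. Integrals of $U$ are Wiener integrals. The system is
$$W(t)=\int_0^\infty k(s)U(t-s)\,ds,\qquad V(t)=W(t)+Z(t),\qquad Y(t)=m(V(t)).$$
The noise $Z$ is a zero-mean stationary Gaussian process, independent of $U$, with covariance function $R_Z$ and finite variance $\sigma_Z^2\ge0$. The Borel function $m$ is not almost everywhere constant. All of $k$, $R_Z$ and $m$ are unknown.

We fix $\Delta>0$ and assume
$$\sum_{j=0}^\infty k_j<\infty,\qquad \sum_{j=0}^\infty|R_Z(j\Delta)|<\infty,\qquad\text{where } k_j^2=\int_{j\Delta}^{(j+1)\Delta}k^2(s)\,ds. \tag{1}$$
Every asymptotically stable state-space subsystem satisfies the first condition, whether or not $k(0)=0$. In [1] the noise is white and enters the nonlinearity with finite variance. We read this as $R_Z(t)=0$ for $t\ne0$, which (1) allows. Only samples of $Y$ will be used, so this case causes no measurability problem.

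We also select a function $\psi$ such that
$$\int_0^\Delta\psi^2(s)\,ds=1,\qquad \int_0^\Delta\psi(s)k(s)\,ds\neq0. \tag{2}$$
This corresponds to choosing a lag $\tau$ with $k(\tau)\ne0$ in [1], without which the limit obtained there is zero. For continuous $k$ and $0<\tau<\Delta$, a narrow pulse at $\tau$ will do. Replacing $(k,Z,m)$ by $(-k,-Z,m(-\,\cdot))$ leaves the data unchanged, so we take the second integral in (2) to be positive.

Let $\sigma_V^2=\operatorname{var}V(t)$ and $n=\lfloor T/\Delta\rfloor$. For $j=1,\dots,n$ put
$$S_j=\frac1{\sigma_U}\int_0^\Delta\psi(s)U(j\Delta-s)\,ds,\qquad X_j=\frac{V(j\Delta)}{\sigma_V},\qquad Y_j=Y(j\Delta).$$
The pairs $(S_j,Y_j)$ are observed, while the $X_j$ are not. Both $S_j$ and $X_j$ are standard normal, and their correlation
$$\rho=\frac{\sigma_U}{\sigma_V}\int_0^\Delta\psi(s)k(s)\,ds\in(0,1]$$
is unknown. Moreover,
$$Y_j=f(X_j),\qquad f(x)=m(\sigma_Vx).$$
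Our aim is to estimate $f$. The scale $\sigma_V$ cannot be recovered in a cascade.

We call $f$ *piecewise monotone* if it is locally bounded and is monotone, not necessarily strictly, on each of finitely many intervals covering the line. We then take its right-continuous version, which almost surely gives the same samples.

The *word* of a function $g$ on points $x_0<\dots<x_q$ is the sequence of signs of the nonzero increments $g(x_i)-g(x_{i-1})$. A *run* is a maximal block of equal signs. The *lap number* $\ell(g)$ is the supremum of the number of runs over all finite sets of points. For example, $\ell(x^3)=1$ and $\ell(x^2)=2$. A piecewise monotone function has a finite lap number. Deleting letters from a word, or points from the set, cannot increase the number of runs.

By $\gamma$, $\Phi$ and $\phi$ we denote the standard normal law, distribution function and density. Lebesgue measure of a set $A$ is $|A|$.

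## III. Identification Algorithm

Let $\xi,\xi'$ be independent and standard normal. For $r\in[0,1]$ and a Borel function $g$, define
$$F_{r,g}(s,y)=P\{r\xi+\sqrt{1-r^2}\,\xi'\le s,\ g(\xi)\le y\}.$$
Then $(S_j,Y_j)$ and $(X_j,Y_j)$ have distribution functions $F_{\rho,f}$ and $F_{1,f}$. Denote their empirical versions by $\hat F$ and $\hat G$, and put
$$e_n=\max\{\|\hat F-F_{\rho,f}\|_\infty,\ \|\hat G-F_{1,f}\|_\infty\}>0.$$
By Lemma 2 in the Appendix,
$$e_n=O_P(T^{-1/2}),\qquad e_n=O\big(\sqrt{\log T/T}\big)\ \text{ almost surely}. \tag{3}$$

A *rearrangement* is a step function that equals $Y_{\pi(i)}$ on $\{x:(i-1)/n\le\Phi(x)<i/n\}$, $i=1,\dots,n$, for some permutation $\pi$. For a rearrangement $g$, let
$$D(r,g)=\|\hat F-F_{r,g}\|_\infty .$$
One of the rearrangements always fits the data well.

**Lemma 1:** There is a rearrangement $g^\circ$ with $\ell(g^\circ)\le\ell(f)$ and $D(\rho,g^\circ)\le3e_n$.

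*Proof:* Arrange the $Y_j$ in the order of increasing $X_j$. The resulting $g^\circ$ is $f$ composed with a nondecreasing function, so $\ell(g^\circ)\le\ell(f)$.

For fixed $y$, the function $\Lambda(v)=\gamma\{x:\Phi(x)\le v,\ g^\circ(x)\le y\}$ is Lipschitz with constant one, and
$$F_{1,g^\circ}(x,y)=\Lambda(\Phi(x)),\qquad \hat G(x,y)=\Lambda(\hat G(x,\infty)).$$
Since $|\hat G(x,\infty)-\Phi(x)|\le e_n$, we get $\|F_{1,g^\circ}-F_{1,f}\|_\infty\le2e_n$. For every $g$,
$$F_{\rho,g}(s,y)=E\,F_{1,g}\big((s-\sqrt{1-\rho^2}\,\xi')/\rho,\ y\big).$$
Hence $\|F_{\rho,g^\circ}-F_{\rho,f}\|_\infty\le2e_n$, and the lemma follows. ∎

Call a pair $(r,g)$, with $r\in[0,1]$ and $g$ a rearrangement, *admissible* if $D(r,g)\le\min D+n^{-1/3}$. The algorithm has four steps.

1. Find the smallest $r$ occurring in an admissible pair, and call it $r_*$.
2. Among admissible pairs with $r\le r_*+n^{-1/4}$, keep those with the smallest $\ell(g)$.
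3. Among these, let $(\hat r,\hat g)$ minimize $D$.
4. With $h=n^{-1/4}$, let $\hat f$ be the running median of $\hat g$, defined by
$$\hat f(x)\le y\iff\big|\{v\in[x-h,x+h]:\hat g(v)\le y\}\big|\ge h. \tag{4}$$

The minima exist, because there are finitely many rearrangements and $D$ is continuous in $r$. Ties are broken by taking the smallest $r$ and then the first permutation in a fixed order.

Step 1 is needed because a rapidly oscillating $g$ can imitate noise, so values $r>\rho$ may also fit the data. Step 2 finds the number of monotone pieces. Step 4 removes narrow spikes.

## IV. Convergence of the Algorithm

**Theorem 1:** Let (1) and (2) hold, and let $m$ be any Borel function that is not almost everywhere constant. Then, almost surely,
$$\hat r\to\rho\quad\text{and}\quad\int\min\{1,|\hat f-f|\}\,d\gamma\to0\qquad\text{as }T\to\infty.$$

*Proof:* We argue on the event on which the almost sure bound in (3) holds. By Lemma 1, $(\rho,g^\circ)$ is admissible for large $n$. Therefore $r_*\le\rho$ and $\hat r\le\rho+n^{-1/4}$. Also, every admissible pair satisfies
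$$\|F_{r,g}-F_{\rho,f}\|_\infty\le4e_n+n^{-1/3}\le2n^{-1/3}. \tag{5}$$
Lemma 3 in the Appendix now gives $\hat r\to\rho$. It also gives $1_{\{\hat g\le y\}}\to1_{\{f\le y\}}$ in $L_1[-R,R]$ for all $y$ and $R$.

Since $h\to0$, the averages of $1_{\{\hat g\le y\}}$ over $[x-h,x+h]$ have the same limit in $L_1[-R,R]$. By (4), $\{\hat f\le y\}$ is the set on which this average is at least $1/2$. Hence $\gamma(\{\hat f\le y\}\triangle\{f\le y\})\to0$ for every $y$. As shown at the end of the proof of Lemma 3, this implies $\hat f\to f$ in $\gamma$-measure. ∎

## V. Convergence Rate

The next theorem is our main result. In it, $C$ is a nonrandom constant depending only on $f$, $\rho$ and the interval considered.

**Theorem 2:** Let (1) and (2) hold, and let $f$ be piecewise monotone and nonconstant.

(a) Almost surely, for all large $T$, $\ell(\hat g)=\ell(f)$ and $|\hat r-\rho|\le Ce_n$.

(b) Let $f$ be monotone on an open interval containing a compact interval $I$. Almost surely, for all large $T$ and all $x\in I$, the value $\hat f(x)$ lies between $f(x-Ce_n)$ and $f(x+Ce_n)$. In particular, with no further assumption,
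$$\hat f(x)-f(x)=O_P(T^{-1/2})\quad\text{for almost every }x .$$

(c) Let $f$ also be locally Lipschitz, and let $|f'(x)|\le L|x-t|$ almost everywhere near each strict local extremum $t$, for some $L$. Both conditions hold if $f$ has a locally Lipschitz derivative. Then, for every $R$,
$$\sup_{|x|\le R}|\hat f(x)-f(x)|=O_P(T^{-1/2}).$$

*Proof:* We argue on the same event as in Theorem 1, for large $n$. Put $d=\ell(f)$ and
$$\chi_y=1_{\{f\le y\}}-1_{\{\hat g\le y\}}.$$

(a) Apply Lemma 6(a) to a sequence of admissible pairs with first coordinate $r_*$. By (5), $\rho-r_*\le Cn^{-1/3}<n^{-1/4}$. Thus $(\rho,g^\circ)$ takes part in Step 2, and $\ell(\hat g)\le\ell(g^\circ)\le d$. Lemma 4(a) gives $\ell(\hat g)\ge d$, so all three numbers are equal. Consequently $(\rho,g^\circ)$ takes part in Step 3, and $D(\hat r,\hat g)\le3e_n$. Hence
$$\|F_{\hat r,\hat g}-F_{\rho,f}\|_\infty\le4e_n .$$
All lemmas of Appendix B therefore apply to $(\hat r,\hat g)$ with $\varepsilon_n\le4e_n$. Lemma 6(b) completes part (a).

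(b) We first establish a property of the median. Suppose that $f$ is monotone on $J=[x-h,x+h]$. Then
$$\sup_y\int_J|\chi_y(v)|\,dv<\delta\le h\quad\Longrightarrow\quad\hat f(x)\text{ lies between }f(x-\delta)\text{ and }f(x+\delta). \tag{6}$$
Indeed, let $f$ be nondecreasing, the other case being symmetric. For $y=f(x+\delta)$ we have $|J\cap\{f\le y\}|\ge h+\delta$. So $|J\cap\{\hat g\le y\}|>h$, and $\hat f(x)\le y$. For $y<f(x-\delta)$ we have $|J\cap\{f\le y\}|\le h-\delta$. So $|J\cap\{\hat g\le y\}|<h$, and $\hat f(x)>y$. This proves (6).

Lemmas 4(b) and 7(a), applied to intervals slightly larger than $I$, give $\sup_y\int_J|\chi_y|\,dv<Ce_n$ for all $x\in I$. As $e_n/h\to0$, (6) gives the first assertion.

Except for finitely many points, $f$ is monotone near $x$. By Lebesgue's theorem it has a finite derivative at almost every such $x$. There, $|\hat f(x)-f(x)|\le(|f'(x)|+1)Ce_n$ for large $n$, and (3) gives the rate.

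(c) A continuous piecewise monotone function is monotone near every point that is not a strict local extremum. Near such a point, (b) and the Lipschitz condition give the uniform rate. By compactness, it remains to treat a neighborhood of a strict local extremum $t$. We take a maximum. For a minimum, exchange sublevel sets and their complements.

Choose $a$ so small that Lemma 8 applies, and that Lemma 4(c) and the bound on $f'$ hold on $[t-2a,t+2a]$. Let $I=[t-a,t+a]$. At the level $y=f(t)$ we have $\chi_y\ge0$ on $[t-2a,t+2a]$. Lemmas 8 and 7(a) thus give a constant $C$ such that
$$\sup_y\int_I|v-t|\,|\chi_y(v)|\,dv<Ce_n,\qquad\int_I|\chi_{f(t)}(v)|\,dv<Ce_n. \tag{7}$$
Put $u_n=2h+2Ce_n/h$. Then $u_n\to0$ and $u_n^2\ge16Ce_n$. Consider $x$ with $u=|x-t|\le a/2$.

Suppose first that $u\ge u_n$. Then $J$ lies on one side of $t$, at distances between $u/2$ and $2u$ from it. By (7), we may use (6) with $\delta=2Ce_n/u\le h$. This gives
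$$|\hat f(x)-f(x)|\le2Lu\delta=4LCe_n .$$

Suppose now that $u<u_n$. The second bound in (7) gives $|J\cap\{\hat g>f(t)\}|<Ce_n<h$, so $\hat f(x)\le f(t)$. Take any $y<f(t)-5Lu_n^2$. Then $f>y$ on $[t-3u_n,t+3u_n]$. The set $I\cap\{\hat g>y\}$ meets both $[t-3u_n,t-2u_n]$ and $[t+2u_n,t+3u_n]$, since otherwise the first integral in (7) would be at least $2u_n^2$. By Lemma 4(c) this set is an interval, so it contains $J$. Hence $\hat f(x)>y$. Both $\hat f(x)$ and $f(x)$ therefore lie in $[f(t)-5Lu_n^2,f(t)]$.

In both cases the error is at most $4LCe_n+5Lu_n^2$. Since $u_n^2=O(n^{-1/2}+n^{1/2}e_n^2)$, an application of (3) ends the proof. ∎

Part (b) bounds the error in the horizontal direction. It thus locates every continuous, strictly monotone branch of the multivalued inverse of $f$ with accuracy $T^{-1/2}$. At an interior point of a flat piece, $\hat f$ is eventually exact.

For the inverse characteristic estimated in [1], we recover the quantile formula of [4], now with an estimated gain. Let $\hat\iota$ be the sign of $\hat g(\infty)-\hat g(-\infty)$, and put
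$$\hat\mu(y)=\hat\iota\,\hat r\,\Phi^{-1}(\hat F(\infty,y)),\qquad\alpha=\frac{\sigma_U}{\sigma_V^2}\int_0^\Delta\psi(s)k(s)\,ds .$$

**Corollary 1:** Let (1) and (2) hold, and let $m$ be continuous and invertible. For every compact subset $K$ of the range of $m$,
$$\sup_{y\in K}|\hat\mu(y)-\alpha m^{-1}(y)|$$
is $O_P(T^{-1/2})$, and is $O(\sqrt{\log T/T})$ almost surely.

*Proof:* The function $f$ is strictly monotone, with direction $\iota=\pm1$, and $P\{Y_1\le y\}=\Phi(\iota f^{-1}(y))$. On $K$ this probability stays away from 0 and 1. For large $T$, $\hat g$ is monotone, and it converges to $f$ in measure, so $\hat\iota=\iota$. Since $\alpha m^{-1}=\rho f^{-1}$ and $\Phi^{-1}$ is locally Lipschitz, Theorem 2(a) bounds the error by $Ce_n$. ∎

The rate cannot be improved, even if the whole output trajectory is used and $k$ and $R_Z$ are known.

**Theorem 3:** Let $R_Z(t)=\sigma_Z^2e^{-\lambda|t|}$ with $\sigma_Z,\lambda>0$, and let $f$ have a finite nonzero derivative at $x$. Let $P_\theta$ be the law of the record when $f$ is replaced by $f(\cdot+\theta)$, and put $\theta_T=(\sigma_Z/\sigma_V)(1+\lambda T/2)^{-1/2}$. For all large $T$ and every estimate $\tilde f$ based on $\{U(t),Y(t);\,t\in[0,T]\}$,
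$$\max_{\theta\in\{0,\theta_T\}}P_\theta\big\{|\tilde f-f(x+\theta)|\ge|f'(x)|\theta_T/4\big\}\ge1/4 .$$

*Proof:* We use Le Cam's two-point argument. Shifting $f$ by $\theta$ amounts to replacing $Z$ by $Z+\sigma_V\theta$. The noise is an Ornstein–Uhlenbeck process with drift $-\lambda Z$ and squared diffusion coefficient $2\lambda\sigma_Z^2$. The shift changes its initial mean by $\sigma_V\theta$ and its drift by $\lambda\sigma_V\theta$. By Girsanov's theorem, the Kullback–Leibler divergence between the two noise laws on $[0,T]$ is
$$\frac{\sigma_V^2\theta^2}{2\sigma_Z^2}\Big(1+\frac{\lambda T}2\Big),$$
which equals $1/2$ at $\theta_T$.

The record is a fixed function of the shifted noise and the independent input. By Pinsker's inequality, $P_0$ and $P_{\theta_T}$ are therefore within $1/2$ in total variation. For large $T$, $|f(x+\theta_T)-f(x)|\ge|f'(x)|\theta_T/2$, so at least one of the two error events always occurs. Their probabilities thus add up to at least $1/2$. ∎

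## VI. Final Remarks

Theorems 1 and 2 hold, with the same proofs, for discrete-time Wiener systems with white Gaussian input, an absolutely summable impulse response, and independent Gaussian inner noise with summable covariances. One takes $S_j=U_{j-\tau}/\sigma_U$, where the impulse response does not vanish at lag $\tau$.

The constants in Theorem 2 depend on the system. The uniform bound (c) excludes extrema with a corner, such as that of $|x|$, although (a) and (b) apply to such characteristics. Steps 1–3 are a combinatorial search, and we do not provide a fast implementation. As in [1], the signals must be Gaussian and no noise may be added after the nonlinearity.

## Appendix

### A. The Wiener System

We use the following inequality of Chen, Dafnis and Paouris [16, Theorem 1(i)]. Let $\zeta_1,\dots,\zeta_n$ be centered, jointly Gaussian vectors whose joint covariance matrix satisfies $\Sigma\le p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{nn})$. Then, for nonnegative Borel functions $\varphi_j$,
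$$E\prod_j\varphi_j(\zeta_j)\le\prod_j\big(E\varphi_j^p(\zeta_j)\big)^{1/p}. \tag{8}$$

**Lemma 2:** Under (1) and (2), relations (3) hold.

*Proof:* Let $\zeta_j=(S_j,X_j)$. The $S_j$ are independent. Splitting $W$ into integrals over blocks of length $\Delta$ gives, for $j\ge0$,
$$|\operatorname{cov}(S_0,W(j\Delta))|\le\sigma_Uk_j,\qquad|\operatorname{cov}(W(0),W(j\Delta))|\le\sigma_U^2\sum_ik_ik_{i+j}.$$
The first covariance vanishes for $j<0$. By (1), the absolute row sums of $\Sigma$ are bounded uniformly in $n$, and so are its eigenvalues. If $\rho<1$, the eigenvalues of $\Sigma_{jj}$ are at least $1-\rho$, so (8) holds with some $p$ independent of $n$. If $\rho=1$, the $\zeta_j$ are independent and (8) holds with $p=1$.

For a Borel set $H\subset\mathbb R^2$ with $P\{\zeta_1\in H\}\le v$, put
$$\nu(H)=\frac1n\sum_j1_H(\zeta_j)-P\{\zeta_1\in H\}.$$
From (8) and the inequality $e^w\le1+w+w^2$ for $|w|\le1$, we get $Ee^{\theta n\nu(H)}\le e^{npv\theta^2}$ for $|\theta|\le1/p$. Markov's inequality with $|\theta|=\min\{1/p,\sqrt{z/(npv)}\}$ yields
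$$P\big\{|\nu(H)|>2\sqrt{pvz/n}+2pz/n\big\}\le2e^{-z}. \tag{9}$$

Define
$$\beta(x)=\gamma\{f<f(x)\}+\gamma\big(\{f=f(x)\}\cap(-\infty,x]\big).$$
Then $\beta(X_j)$ is the usual randomized probability transform of $Y_j$. It is uniform on $(0,1)$ and, almost surely for all $y$, $Y_j\le y$ if and only if $\beta(X_j)\le P\{Y_1\le y\}$. It therefore suffices to bound $\nu$ on rectangles $(0,a]\times(0,b]$ in each of the coordinate systems $(\Phi(S),\beta(X))$ and $(\Phi(X),\beta(X))$. Both have uniform marginals.

Let $N=\lceil\log_2n\rceil$ and $z\ge1$. For $0\le i,l\le N$ there are $2^{i+l}$ dyadic rectangles of size $2^{-i}\times2^{-l}$, each of probability at most $2^{-\max(i,l)}$. Apply (9) to each, with $z+2(i+l)$ in place of $z$. For the two coordinate systems together, the exceptional probability is at most
$$4e^{-z}\sum_{i,l\ge0}(2e^{-2})^{i+l}\le8e^{-z}.$$

If $a$ and $b$ are multiples of $2^{-N}$, then $(0,a]\times(0,b]$ is a disjoint union of dyadic rectangles, at most one of each size. By monotonicity, passing to arbitrary $a$ and $b$ adds at most $2/n$. Summing the bounds over $i$ and $l$, we find
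$$P\big\{e_n>C\big(\sqrt{z/n}+N^2(z+N)/n\big)\big\}\le8e^{-z},$$
with $C$ independent of $n\ge2$ and $z$. Fixed $z$ gives the first relation in (3). The choice $z=2\log n$ and the Borel–Cantelli lemma give the second. ∎

### B. General Results

This part is deterministic. We fix $\rho\in(0,1]$ and a Borel function $f$ that is not almost everywhere constant. We consider numbers $r_n\in[0,1]$ and Borel functions $g_n$ such that
$$\varepsilon_n=\|F_{r_n,g_n}-F_{\rho,f}\|_\infty\to0,\qquad\limsup r_n\le\rho. \tag{10}$$
Condition (10) is assumed throughout. Suppressing $n$, we write
$$A_y=\{f\le y\},\qquad B_y=\{g_n\le y\},\qquad\chi_y=1_{A_y}-1_{B_y}.$$
Constants $C$ depend only on $f$, $\rho$ and the intervals involved. The meaning of "large $n$" may depend on the sequence, but never on $y$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\gamma)$. The Mehler operator
$$M_ru(x)=Eu(rx+\sqrt{1-r^2}\,\xi')$$
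multiplies the $j$th Hermite coefficient of $u$ by $r^j$. Hence it is self-adjoint, strongly continuous in $r$, injective for $r>0$, and satisfies $M_rM_{r'}=M_{rr'}$. Moreover,
$$F_{r,g}(s,y)=\langle M_r1_{(-\infty,s]},1_{\{g\le y\}}\rangle. \tag{11}$$

**Lemma 3:** We have $r_n\to\rho$ and $\omega_n=\sup_y\gamma(A_y\triangle B_y)\to0$. Also, $g_n\to f$ in $\gamma$-measure.

*Proof:* Let $(y_n)$ be any real sequence. Every subsequence has a further one along which $r_n\to r\le\rho$, the numbers $y_n$ are monotone, and $1_{B_{y_n}}$ converges weakly to some $b$ with $0\le b\le1$. Along it, $1_{A_{y_n}}$ converges in norm to an indicator $1_A$. By (10) and (11), $M_rb=M_\rho1_A$, that is,
$$1_A=M_{r/\rho}\,b .$$

Take first $y_n\equiv y$ with $0<\gamma(A_y)<1$. If $r<\rho$, the right side is continuous, so it cannot equal $1_{A_y}$ almost everywhere. Hence $r_n\to\rho$. For arbitrary $(y_n)$ we now have $b=1_A$, and
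$$\gamma(A\triangle B_{y_n})=\langle1_A,1-1_{B_{y_n}}\rangle+\langle1-1_A,1_{B_{y_n}}\rangle\to0 .$$
This proves $\omega_n\to0$.

Finally, the set $\{|g_n-f|>\delta,\ |f|\le R\}$ is covered by the finitely many sets $A_y\triangle B_y$ with $y\in\delta\mathbb Z$ and $|y|\le R+\delta$. Convergence of each sublevel set therefore implies convergence in measure. ∎

From now on, $f$ is piecewise monotone and $d=\ell(f)$. Some statements need the following condition:
$$\text{each }g_n\text{ is a right-continuous step function with }\ell(g_n)\le d. \tag{12}$$
The indicator of $A_y$ switches its value at most $d$ times, because $j$ switches produce a word with $j$ runs. Under (12), the same is true of $B_y$.

**Lemma 4:** (a) For large $n$, $\ell(g_n)\ge d$.

(b) Let (12) hold, and let $f$ be monotone on an open interval containing a compact interval $I$. For large $n$ and every $y$, either $1_{A_y}$ is constant on $I$, or $1_{A_y}$ and $1_{B_y}$ are monotone on $I$ in the same direction. In both cases $\chi_y$ does not take both signs on $I$.

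(c) Let (12) hold, and let $f$ be continuous with a strict local maximum at $t$. There is an interval $I$ centered at $t$ on which $f$ is nondecreasing up to $t$ and nonincreasing afterwards, and such that $I\setminus B_y$ is an interval, possibly empty, for large $n$ and every $y$. For a minimum the analogous statement holds with $I\cap B_y$.

*Proof:* By right continuity of $f$ and convergence in measure, for every point $z$ there are $z_n\ge z$ with $z_n\to z$ and $g_n(z_n)\to f(z)$. We call these the shifted points. If $f$ has the word $w$ on a finite set, then for large $n$ the word of $g_n$ on the shifted points contains $w$ as a subsequence. This proves (a).

Next, let $a<b$ and let $K\subset(a,b)$ be compact. Take a finite set containing $a$ and $b$ on which $f$ has $d$ runs. Write its word as $w_1w_0w_2$, the three parts coming from $(-\infty,a]$, $[a,b]$ and $[b,\infty)$. For large $n$, the shifted points of the first part lie to the left of $K$, and those of the third part lie to its right. So, if a word of $g_n$ on points of $K$ contains $w$, then $\ell(g_n)$ is at least the number of runs of $w_1ww_2$. Under (12) this has two consequences for large $n$.

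* If $f$ is nondecreasing on $[a,b]$, then $w_0$ has only pluses. No word of $g_n$ on $K$ can then contain $(+,-,+)$, since this would give at least $d+2$ runs.
* If $f$ is first nondecreasing and then nonincreasing on $[a,b]$, then $w_0$ consists of pluses followed by minuses, either block possibly empty. For the same reason, no word of $g_n$ on $K$ can contain $(+,-,+,-)$.

To prove (b), let $f$ be nondecreasing, the other case being symmetric. Choose $[a,b]$ within the interval of monotonicity, and an interval $K$ containing $I$ in its interior. Suppose that $1_{A_y}$ is not constant on $I$. Then the left component of $K\setminus I$ lies in $A_y$, and the right component lies outside $A_y$. Once $\omega_n$ is smaller than the $\gamma$-measure of each component, the left one contains a point $x_0\in B_y$ and the right one a point $x_3\notin B_y$. Points $x_1<x_2$ of $I$ with $x_1\notin B_y$ and $x_2\in B_y$ would produce the word $(+,-,+)$. Thus $1_{B_y}$ is nonincreasing on $I$, as is $1_{A_y}$. The two sets are then nested within $I$.

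To prove (c), choose $[a,b]$ on which $f$ is nondecreasing up to $t$ and nonincreasing afterwards. By continuity and strictness, there are points
$$a<a_1<a_2<t<b_2<b_1<b\quad\text{with}\quad f(a_1)<f(a_2),\quad f(b_2)>f(b_1).$$
Take a compact interval $I\subset(a_2,b_2)$ centered at $t$. If $I\setminus B_y$ is not an interval, then $g_n$ has the word $(-,+)$ on three points of $I$. Adding the shifted points of $a_1,a_2,b_2,b_1$ produces $(+,-,+,-)$ on a fixed compact subset of $(a,b)$, which is impossible. A minimum is treated with all signs reversed. ∎

Put $\kappa=\rho^2/(2-\rho^2)$. Let $\mathcal Q$ be the family of functions
$$q(x)=\pm e^{-\kappa x^2/2}\prod_{i=1}^j\frac{x-c_i}{\sqrt{1+c_i^2}},\qquad0\le j\le2d+3,\quad c_i\in\mathbb R .$$
It is a bounded subset of a finite-dimensional space. If $|x|\le R$ and $|x-c|\ge\delta$, then
$$\frac{|x-c|}{\sqrt{1+c^2}}\ge\frac{\delta}{1+R+\delta}. \tag{13}$$
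Let $\mathcal Nq=xq'-q''$. This operator multiplies the $j$th Hermite coefficient by $j$, and $\|\mathcal Nq\|$ is bounded on $\mathcal Q$.

**Lemma 5:** For all $q\in\mathcal Q$ and all $y$,
$$\Big|\langle q,\chi_y\rangle-\frac{r_n-\rho}{\rho}\langle\mathcal Nq,1_{B_y}\rangle\Big|\le C\big(\varepsilon_n+(r_n-\rho)^2\big).$$

*Proof:* For $u_\theta(s)=e^{\theta s-s^2/2}$, a Gaussian integration gives
$$M_\rho u_\theta(x)=\frac1{\sqrt{2-\rho^2}}\exp\frac{(1-\rho^2)\theta^2+2\rho\theta x-\rho^2x^2}{2(2-\rho^2)} .$$
Differentiating $j$ times at $\theta=0$ shows that $M_\rho$ maps $s^je^{-s^2/2}$ to $e^{-\kappa x^2/2}$ times a polynomial of exact degree $j$. Hence every $q\in\mathcal Q$ equals $M_\rho u$, where $u$ ranges over a bounded subset of the span of $s^je^{-s^2/2}$, $j\le2d+3$. In particular, $\int|u'|\,ds$ and $\|\mathcal N^2u\|$ are bounded.

Since $u(v)=-\int u'(s)1_{\{v\le s\}}\,ds$, formula (11) gives
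$$|\langle q,1_{A_y}\rangle-\langle M_{r_n}u,1_{B_y}\rangle|\le\varepsilon_n\int|u'|\,ds .$$
For $r\in[0,1]$ we have $|r^j-\rho^j-j\rho^{j-1}(r-\rho)|\le j^2(r-\rho)^2/2$. By Parseval's identity,
$$\Big\|M_{r_n}u-q-\frac{r_n-\rho}\rho\,\mathcal Nq\Big\|\le\frac{(r_n-\rho)^2}{2}\,\|\mathcal N^2u\| .$$
The last two bounds imply the assertion. ∎

**Lemma 6:** (a) For large $n$, $\rho-r_n\le C\varepsilon_n$.

(b) Under (12), $|r_n-\rho|\le C\varepsilon_n$ for large $n$.

*Proof:* Let $H$ be a set whose indicator, after a change on a null set, switches exactly at $c_1<\dots<c_j$, where $1\le j\le d$. Let $q_H\in\mathcal Q$ have these roots and be, almost everywhere, positive on $H$ and negative off $H$. Since $\phi\,\mathcal Nq=-(q'\phi)'$,
$$\langle\mathcal Nq_H,1_H\rangle=\sum_{i=1}^j|q_H'(c_i)|\,\phi(c_i)>0. \tag{14}$$

(a) Fix $y$ with $0<\gamma(A_y)<1$, and take $q=q_{A_y}$. Then $\langle q,\chi_y\rangle\ge0$. By Lemma 3, $\langle\mathcal Nq,1_{B_y}\rangle$ tends to the positive number (14) with $H=A_y$. Whenever $r_n<\rho$ and $n$ is large, Lemma 5 therefore gives
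$$\rho-r_n\le C\big(\varepsilon_n+(r_n-\rho)^2\big).$$
The quadratic term is absorbed because $r_n\to\rho$.

(b) There is an open interval on which $f$ is monotone and nonconstant. Indeed, either the interior of one of its pieces will do, or $f$ is a step function and we take a neighborhood of a jump. Within it choose a compact interval $I$ and a level $y$ such that $1_{A_y}$ switches at an interior point $a$ of $I$.

By Lemmas 3 and 4(b), for large $n$ the indicator of $B_y$ switches at exactly one interior point $b_n$ of $I$, and $b_n\to a$. Take $q=q_{B_y}$. Its other roots lie outside the interior of $I$. By (13) and (14),
$$\langle\mathcal Nq,1_{B_y}\rangle\ge|q'(b_n)|\phi(b_n)\ge1/C .$$
This time $\langle q,\chi_y\rangle\le0$. Whenever $r_n>\rho$, Lemma 5 gives $r_n-\rho\le C(\varepsilon_n+(r_n-\rho)^2)$. Together with (a), this proves (b). ∎

**Lemma 7:** Let (12) hold, and let $I$ and $I_1$ be compact intervals with $I$ in the interior of $I_1$. For large $n$ and every $y$, the following statements hold.

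(a) If $\chi_y$ does not take both signs on $I_1$, then $\int_I|\chi_y|\,dx\le C\varepsilon_n$.

(b) If $c\in I_1$ and $(x-c)\chi_y(x)$ does not take both signs on $I_1$, then $\int_I|x-c|\,|\chi_y(x)|\,dx\le C\varepsilon_n$, with $C$ independent of $c$.

*Proof:* By Lemmas 5 and 6(b), $|\langle q,\chi_y\rangle|\le C\varepsilon_n$ for all $q\in\mathcal Q$ and all $y$.

The function $\chi_y$ is locally constant outside a set of at most $2d$ points. Cut the line at those of them that lie outside $I_1$, at the two ends of $I_1$, and, in case (b), at $c$. This makes at most $2d+3$ cuts. On each resulting open interval, $\chi_y$ does not take both signs. We can therefore choose $q\in\mathcal Q$, with simple roots at some of the cuts, such that $q\chi_y\ge0$ almost everywhere. Then
$$\int_I|q|\,|\chi_y|\,\phi\,dx\le\langle q,\chi_y\rangle\le C\varepsilon_n .$$
All roots other than $c$ lie outside the interior of $I_1$. By (13), on $I$ we have $|q|\phi\ge1/C$ in case (a), and $|q|\phi\ge|x-c|/C$ in case (b). ∎

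**Lemma 8:** Let (12) hold, and let $f$ be continuous with a strict local extremum at $t$. For every sufficiently small $a>0$, all large $n$ and all $y$,
$$\int_{t-a}^{t+a}|x-t|\,|\chi_y(x)|\,dx\le C\varepsilon_n .$$

*Proof:* Put $I=[t-a,t+a]$, and let $I_1=[t-2a,t+2a]$ lie in the interval of Lemma 4(c). For a maximum, set $A'=I_1\setminus A_y$ and $B'=I_1\setminus B_y$. For a minimum, set $A'=I_1\cap A_y$ and $B'=I_1\cap B_y$. Both sets are intervals, and $t\in A'$ unless $A'$ is empty. If one contains the other, Lemma 7(a) gives the assertion.

Otherwise, $A'\setminus B'$ and $B'\setminus A'$ are disjoint nonempty intervals, and $A'\cap B'$ lies between them. If $t\in B'$, put $c=t$. If $t\notin B'$, let $c$ be the end of $A'\setminus B'$ that faces $B'\setminus A'$. In both cases $c$ separates the two differences, so Lemma 7(b) gives
$$\int_I|x-c|\,|\chi_y(x)|\,dx\le C\varepsilon_n. \tag{15}$$

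Also, $|\chi_y|=1$ strictly between $c$ and $t$. Since $\omega_n\to0$, this forces $c\in I$ for large $n$. Then (15) gives $|c-t|^2\le C\varepsilon_n$. The integral of $|x-c|$ over a set of measure $v$ is at least $v^2/4$, so (15) also gives $\int_I|\chi_y|\,dx\le C\sqrt{\varepsilon_n}$. Consequently,
$$\int_I|x-t|\,|\chi_y|\,dx\le\int_I|x-c|\,|\chi_y|\,dx+|c-t|\int_I|\chi_y|\,dx\le C\varepsilon_n .\qquad∎$$

## References

[1] W. Greblicki, "Continuous-time Wiener system identification," *IEEE Transactions on Automatic Control*, vol. 43, pp. 1488–1493, 1998.

[2] W. Greblicki, "Nonparametric approach to Wiener system identification," *IEEE Transactions on Circuits and Systems I*, vol. 44, pp. 538–545, 1997.

[3] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[4] J. Solé-Casals, C. Jutten, and D. T. Pham, "Fast approximation of nonlinearities for improving inversion algorithms of PNL mixtures and Wiener systems," *Signal Processing*, vol. 85, pp. 1780–1786, 2005.

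[5] M. Pawlak, Z. Hasiewicz, and P. Wachel, "On nonparametric identification of Wiener systems," *IEEE Transactions on Signal Processing*, vol. 55, pp. 482–492, 2007.

[6] G. Mzyk, "A censored sample mean approach to nonparametric identification of nonlinearities in Wiener systems," *IEEE Transactions on Circuits and Systems II*, vol. 54, pp. 897–901, 2007.

[7] Q. Song and H.-F. Chen, "Identification for Wiener systems with internal noise," *Journal of Systems Science and Complexity*, vol. 21, 2008, doi:10.1007/s11424-008-9120-z.

[8] A. Meister, *Deconvolution Problems in Nonparametric Statistics*. Berlin: Springer, 2009.

[9] A. Hagenblad, L. Ljung, and A. Wills, "Maximum likelihood identification of Wiener models," *Automatica*, vol. 44, pp. 2697–2705, 2008.

[10] J. Wolfowitz, "The minimum distance method," *Annals of Mathematical Statistics*, vol. 28, pp. 75–88, 1957.

[11] J. Chen, "Optimal rate of convergence for finite mixture models," *Annals of Statistics*, vol. 23, pp. 221–233, 1995.

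[12] B. G. Lindsay, "Moment matrices: Applications in mixtures," *Annals of Statistics*, vol. 17, pp. 722–740, 1989.

[13] A. S. Lewis, "Superresolution in the Markov moment problem," *Journal of Mathematical Analysis and Applications*, vol. 197, pp. 774–780, 1996.

[14] M. Putinar, "Superresolution of principal semi-algebraic sets," arXiv:2008.05595, 2020.

[15] A. J. McNeil, J. G. Nešlehová, and A. D. Smith, "Measures and models of non-monotonic dependence," arXiv:2512.10828, 2025.

[16] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, vol. 280, pp. 643–689, 2015.
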